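\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Order Cascades and the Golden Ratio in Impulse Control with Discontinuous Setup Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats the discounted Brownian inventory model of \citet{XYZ} when the setup cost is a charge $\kappa$ per started pallet, with a minimum charge of two pallets. For two-step setup costs, those authors improve an $(s,S)$ policy by changing its first order. We show that with more steps no bounded number of corrective orders suffices in general. Under their assumptions on the convex holding/backorder cost, we construct a policy that is optimal among all admissible policies at every initial level. Below the reorder point it waits on $N$ separate bands, where $2\le N\le\infty$. As $\kappa$ varies, $N$ cannot change parity without passing through $\infty$. If the backorder cost is eventually linear and the volatility is small enough, both parities occur, so $N=\infty$ for some $\kappa$. From the $n$th band, every optimal policy then places at least $n/3-O(1)$ separate orders before the inventory rises above the reorder point. In all these models the widths of consecutive bands have the same limiting ratio, $(3-\sqrt5)/2$. Capping the setup cost gives subadditive $M$-step costs that force $M/3-O(1)$ such orders from suitable initial levels.
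\end{abstract}

\section{Introduction}

This paper concerns the way a large backlog should be cleared when the setup cost of an order increases in steps. The uncontrolled inventory level is
\begin{equation}
X(t)=x-\mu t+\sigma B(t),
\end{equation}
where $\mu,\sigma>0$ and $B$ is a standard Brownian motion. A policy $\phi=\{(\tau_i,\xi_i):i\ge0\}$ orders the quantity $\xi_i$ at time $\tau_i$ and produces the level $Z(t)=X(t)+\sum_{\tau_i\le t}\xi_i$. Its cost is
\begin{equation}
\DC(x,\phi)=\E_x\Big[\int_0^\infty e^{-\beta t}g(Z(t))\,dt+\sum_{i\ge0}e^{-\beta\tau_i}\big(K(\xi_i)+k\xi_i\big)\Big].
\end{equation}
Here $\beta>0$ is the discount rate, $g$ is a convex holding/backorder cost, $k\ge0$ is the unit price, and $K$ is the setup cost, with $K(0)=0$. We measure inventory in pallets and take
\begin{equation}\label{eq:K}
K(\xi)=\kappa\max\{2,\lceil\xi\rceil\},\qquad \xi>0.
\end{equation}
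Each started pallet costs $\kappa>0$, and at least two are billed. Equivalently, goods travel in trucks of capacity two or three, priced in proportion to capacity.

For a constant setup cost an $(s,S)$ policy is optimal; see \citet{Scarf}, \citet{Bather} and \citet{Sulem}. In the Brownian model with the average cost criterion, \citet{HYZ} extended this to very general quantity-dependent setup costs. In periodic review, step and per-truck costs were studied by \citet{Lippman}, \citet{Iwaniec}, \citet{CCY} and \citet{AHT}, and minimum order quantities by \citet{ZK}.

The closest work is \citet{XYZ}. For the discounted problem with a two-step setup cost, they found that an $(s,S)$ policy can be beaten at low initial levels by a generalized $(s,\{S(x):x\le s\})$ policy. That policy places one tailored order at time zero and follows an $(s,S)$ policy afterwards. Its cost function can have a concave kink. At low initial levels they prove it optimal, under an extra condition, among policies with no local time at the kink. They expect a similar picture, with a more general state-dependent policy, when there are more steps. \emph{How different from an $(s,S)$ policy must the optimal policy then be?}

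It is known in other models that the ordering region need not be a half-line. \citet{BG} showed this for deterministic demand with several suppliers, and \citet{RCT} gave a four-period example with a capacity constraint. In optimal stopping, \citet{DMV} showed that one waits near a point of indifference between two alternatives. That is the mechanism behind each single waiting band below. Our subject is the interaction between bands: waiting removes one kink from the cost, but it can create another a few pallets further down.

We solve the problem with cost \eqref{eq:K} and show that this process may never stop. If $g$ is affine near $-\infty$ and $\sigma$ is small enough, there is a charge $\kappa$ for which there are infinitely many waiting bands. From a deep band, every optimal policy waits, orders two or three pallets, lands in another band, waits again, and so on. The number of rounds grows linearly with the backlog, although the backlog could be cleared in one order at the same price per pallet. The ratio of the widths of consecutive bands tends to the inverse square of the golden ratio. This self-similar switching resembles the chattering found by \citet{Fuller} in deterministic control; see \citet{ZB}. One difference is that each path here has finitely many orders in bounded time. We know of no earlier example of this kind in inventory control.

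Our approach has three steps. First, the optimality equation splits into obstacle problems on intervals of length one, and the obstacle in the $n$th problem is the minimum of solutions $n-2$ and $n-3$. Second, we show that a finite number of bands can change locally only by two, so its parity is locally constant. Third, we exhibit one charge with two bands and another with three. An infinite cascade must occur between them. No numerical computation is needed.

Section \ref{sec:model} sets up the model and the recursion, and Section \ref{sec:main} states the results. Section \ref{sec:lb} gives a lower bound theorem, which is used in the proofs of Section \ref{sec:proofs}. Section \ref{sec:end} has concluding remarks, and the Appendix proves two preliminary lemmas.

\section{Model formulation and preliminaries}\label{sec:model}

\subsection{Model formulation}

A policy is \emph{admissible} if the following hold. The $\tau_i$ are stopping times with $\tau_0=0$ and $\tau_i\to\infty$, strictly increasing as long as they are finite. Each $\xi_i$ is known at time $\tau_i$, with $\xi_0\ge0$ and $\xi_i>0$ for $i\ge1$. The quantity ordered in a bounded time interval has finite mean. Our setup costs are subadditive, so nothing is lost by excluding simultaneous orders. We put $Z(0-)=x$. ``Optimal'' always means optimal among all admissible policies.

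Throughout we impose Assumption 1 of \citet{XYZ}, with their threshold $Q=2$ and lower setup cost $K_1=2\kappa$.

\begin{assumption}\label{ass}
The function $g$ is convex, polynomially bounded, and twice continuously differentiable on $\R\setminus\{0\}$. It satisfies $g(0)=0$ and $xg'(x)>0$ for $x\ne0$. Moreover,
\[
0<\kappa<\bar\kappa:=-g'(-\infty)/\beta-k,
\]
where $\bar\kappa=\infty$ is allowed.
\end{assumption}

Let $\cL f=\frac12\sigma^2f''-\mu f'-\beta f$. The solutions of $\cL f=0$ are spanned by $e^{\lambda_1x}$ and $e^{-\lambda_2x}$, where
\[
\lambda_1=\frac{\sqrt{\mu^2+2\beta\sigma^2}+\mu}{\sigma^2},\qquad
\lambda_2=\frac{\sqrt{\mu^2+2\beta\sigma^2}-\mu}{\sigma^2}.
\]
The cost of never ordering is $R(x)=\E_x\int_0^\infty e^{-\beta t}g(X(t))\,dt$. It is convex and satisfies $\cL R+g=0$.

\subsection{Preliminaries}

Call a function \emph{regular} if it is $C^1$ and is piecewise $C^2$ on each compact interval. Relations involving $\cL$ are understood to hold away from the jumps of the second derivative. A \emph{double zero} of $f$ is a point where $f=f'=0$.

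We use the classical change of variables of one-dimensional optimal stopping; see \citet{DK}, and \citet{Egami} for impulse control. Put
\[
\widehat f(t)=e^{\lambda_2u}f(u),\qquad t=e^{(\lambda_1+\lambda_2)u}.
\]
Then $\widehat f''(t)$ is a positive multiple of $\cL f(u)$. Ordinary convexity gives the following facts for a regular $f$ on a compact interval. We also apply them to $-f$.
\begin{itemize}
\item[(C1)] If $\cL f\ge0$, and $f\le0$ at both ends, then $f\le0$ throughout.
\item[(C2)] If $\cL f>0$ and $f$ has a double zero, then $f>0$ at all other points.
\item[(C3)] If $\cL f\le0$, $f\ge0$ at one end, and $f(u)<0$, then $f<0$ from $u$ to the other end inclusive.
\end{itemize}

Our starting point is the $(s,S)$ policy for orders of at most two pallets. The next statement is Lemma 2.1, Remark 2.2(a) and equation (2.5) of \citet{XYZ} for their model $\mathcal M_1$, with the constant $A$ normalized differently.

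\begin{lemma}[Xu, Yao and Zhang]\label{lem:XYZ}
There are a function $v(x)=R(x)-Ae^{-\lambda_2x}$ and numbers $s<x^*<S\le s+2$, with $x^*<0$, such that:
\begin{itemize}
\item[(a)] $v''<0$ on $(-\infty,x^*)$ and $v''>0$ on $(x^*,\infty)$;
\item[(b)] $v(s)=v(S)+2\kappa+k(S-s)$;
\item[(c)] $v'(s)=v'(S)\le-k$, with equality if $S-s<2$.
\end{itemize}
\end{lemma}

Here $A>0$, because $R$ is convex and $v$ is not. Since $v'(\infty)=g'(\infty)/\beta>0$, there is a unique $\bar S\ge S$ with $v'(\bar S)=-k$.

Let $c=k+\kappa$. By (b), $\int_s^S(v'+c)=\kappa(S-s-2)\le0$. The common value of $v'+c$ at $s$ and $S$ is positive. Indeed, it equals $\kappa$ if $S-s<2$, and it exceeds the mean value zero if $S-s=2$. Hence $v'+c$ has exactly two zeros $y_-$ and $y$, and
\[
y-2<s<y_-<x^*<y<S.
\]
We absorb the price $c$ per pallet by setting
\[
w(x)=v(x)-v(y)+c(x-y),\qquad H(x)=g(x)+\mu c+\beta\big(c(x-y)-v(y)\big).
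\]
Then $H$ is convex, $\cL w+H=0$, and $w$ has a double zero at $y$. Define
\[
\psi(x)=w(\min\{x,\bar S\})+\kappa(x-\bar S)^+,\qquad
F(x)=\begin{cases}\psi(x+2),&y-2\le x\le s,\\ \psi(x),&x>s.\end{cases}
\]

\begin{lemma}\label{lem:F}
\begin{itemize}
\item[(a)] $F$ is regular and nonnegative, has double zeros at $y-2$ and $y$, and satisfies $F'\le\kappa$. We have $F'>0$ on $(y-2,y_-)\cup(y,\infty)$ and $F'<0$ on $(y_-,y)$.
\item[(b)] $F(x)=F(x+2)$ for $y-2\le x\le s$, and $F(x)<F(x+2)$ for $x>s$.
\item[(c)] $H>0>H'$ on $(-\infty,y_-]$, and $H\le H(y_-)$ on $[y_-,y]$.
\item[(d)] For $j=2,3$, the function $\Delta_j(x)=H(x)+\cL\psi(x+j)$ is nonincreasing on $(-\infty,y_-]$. Moreover, $\Delta_2>0$ on $(-\infty,s)$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:F}. We now cut the line at the points $x_n=y-n-1$. For $u\in[0,1]$ write
\[
w_n(u)=w(x_n+u),\qquad H_n(u)=H(x_n+u),
\]
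and let $f_n(u)=F(x_n+u)$ for $n=-1,0,1$. Lemma \ref{lem:F} gives $\cL f_n+H_n\ge0$ for $n=0,1$, and
\begin{equation}\label{eq:H}
H_n>0>H_n',\qquad H_n>H_j\qquad(n\ge2,\ 0\le j<n).
\end{equation}

For $n\ge2$, define $f_n$ to be the largest function $f$ on $[0,1]$ such that
\begin{equation}\label{eq:rec}
f\le\min\{f_{n-2},f_{n-3}\}\quad\text{and}\quad\widehat{f-w_n}\text{ is convex}.
\end{equation}
Thus each $f_n$ is obtained by taking one convex envelope. For regular $f$, the second condition says that $\cL f+H_n\ge0$. Let
\[
I_n=\{u\in[0,1]:f_n(u)<\min\{f_{n-2}(u),f_{n-3}(u)\}\},\qquad n\ge2.
\]
We also put $I_1=\{f_1<f_{-1}\}=\{u\in[0,1]:u>u_0\}$, where $u_0=s-y+2>0$.

Of two consecutive indices, let $o$ be the odd one and $e$ the even one. We say that the two functions \emph{cross at most once} if, for some $z\in[0,1]$,
\begin{equation}\label{eq:cross}
f_o\le f_e\ \text{ on }[0,z],\qquad f_o\ge f_e\ \text{ on }[z,1].
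\end{equation}

\begin{lemma}\label{lem:cell}
For every $n\ge2$ the following hold.
\begin{itemize}
\item[(a)] $f_n$ is regular and nonnegative, with double zeros at $0$ and $1$. Also $f_n'\le\kappa$, strictly on $I_n$.
\item[(b)] $I_n$ is empty or is an open interval with closure in $(0,1)$. In the second case, name its ends $a_n,b_n$ so that $(-1)^n(a_n-b_n)>0$. Then $f_n=f_{n-2}$ on the component of $[0,1]\setminus I_n$ containing $a_n$, and $f_n=f_{n-3}$ on the component containing $b_n$.
\item[(c)] $\cL f_n+H_n\ge0$, with equality on $I_n$. If $n\ge3$, then $\cL f_n+H_{n-1}>0$ outside $I_n$.
\item[(d)] $f_{n-1}$ and $f_n$ cross at most once.
\end{itemize}
The sets $I_2$ and $I_3$ are nonempty.
\end{lemma}

The proof is in Appendix \ref{app:cell}.

\section{Main results}\label{sec:main}

Theorem \ref{thm:opt} gives the optimal policy, and Theorem \ref{thm:cascade} shows that its bands are linked in a cascade. Theorem \ref{thm:critical} produces an infinite cascade, and Theorem \ref{thm:golden} finds its scaling ratio. Theorem \ref{thm:steps} passes to setup costs with finitely many steps.

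Define $U$ on $\R$ by $U=F$ on $[y-2,\infty)$ and $U(x_n+u)=f_n(u)$ for $n\ge2$. Let $W=U$ on $(-\infty,\bar S]$ and $W=w$ on $(\bar S,\infty)$, and set
\[
V(x)=W(x)+v(y)-c(x-y).
\]
The \emph{waiting bands} are the nonempty sets among $\cB_n=x_n+I_n$, $n\ge2$. They lie below $s$. Let
\[
\cC=(s,\infty)\cup\bigcup_{n\ge2}\cB_n,\qquad
N=\inf\{n\ge2:f_n\le f_{n-1}\text{ on }[0,1]\},
\]
with $\inf\emptyset=\infty$. Every integer $j\ge2$ is a sum of twos and threes. So \eqref{eq:rec} and Lemma \ref{lem:F}(a),(b) give
\begin{equation}\label{eq:U}
U(x)\le U(x+j)\quad(j=2,3,\dots),\quad\text{and all these are strict if and only if }x\in\cC.
\end{equation}

\begin{definition}
For $x\notin\cC$, let $j(x)$ be the largest integer $j\ge2$ with $U(x+j)=U(x)$. It exists because $U(\infty)=\infty$. The policy $\phi^*$ orders nothing in $\cC$, and at $x\notin\cC$ it orders up to $S^*(x)=\min\{x+j(x),\bar S\}$.
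\end{definition}

\begin{theorem}\label{thm:opt}
For every $x\in\R$, the policy $\phi^*$ is optimal and $\DC(x,\phi^*)=V(x)$. The set $\cB_n$ is nonempty exactly when $2\le n\le N+1$, so there are $N$ waiting bands.
\end{theorem}

Since $S^*(s)=S$, the policy becomes the $(s,S)$ policy once the inventory exceeds $s$. The next theorem describes how it gets there.

\begin{theorem}\label{thm:cascade}
Let $5\le n\le N-2$. Under every optimal policy, whenever the inventory is in $\cB_n$, the following happens almost surely. No order is placed until an end of the band is reached. At the end $x_n+a_n$ exactly two pallets are ordered, and the new level is in $\cB_{n-2}$. At the end $x_n+b_n$ exactly three are ordered, and the new level is in $\cB_{n-3}$.

In particular, from $x\in\cB_n$ the first $\lfloor(n-2)/3\rfloor$ orders occur at distinct positive times, and each leaves the inventory below $s$.
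\end{theorem}

Now fix $g,\mu,\sigma,\beta,k$, and regard $N$ as a function of $\kappa\in(0,\bar\kappa)$.

\begin{theorem}\label{thm:critical}
\begin{itemize}
\item[(a)] $N$ is lower semicontinuous. If $N(\kappa)<\infty$, then $N(\kappa')\in\{N(\kappa),N(\kappa)+2\}$ for all $\kappa'$ near $\kappa$.
\item[(b)] $N(\kappa)=2$ for all sufficiently small $\kappa$.
\item[(c)] Suppose that $g$ is affine near $-\infty$ and that
\begin{equation}\label{eq:cond}
(1+\nu)\big(3^{1+\nu}-1+\omega\big)\le2(1+\omega),\quad\text{where }\nu=\frac{\lambda_2}{\lambda_1},\quad\omega=\tanh\frac{\lambda_2}{2}.
\end{equation}
Then $N(\kappa)=3$ for all $\kappa$ near $\bar\kappa$, and $N$ takes every value in $\{2,3,\dots\}\cup\{\infty\}$.
\end{itemize}
\end{theorem}

As $\sigma\to0$ with $\mu$ and $\beta$ fixed, $\nu\to0$ and $\omega\to\tanh(\beta/(2\mu))>0$. So \eqref{eq:cond} holds for all sufficiently small $\sigma$.

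\begin{example}
Take $\mu=1$, $\sigma=0.4$ and $\beta=0.1$. The two sides of \eqref{eq:cond} are about $2.092$ and $2.099$. Hence, for $g(x)=\max\{hx,-px\}$ with any $h>0$ and $p>\beta k$, some pallet charge produces infinitely many waiting bands.
\end{example}

\begin{theorem}\label{thm:golden}
Suppose that $N=\infty$ and that $g'(x-1)/g'(x)\to1$ as $x\to-\infty$. Then the widths $\ell_n$ of the bands $\cB_n$ satisfy
\[
\lim_{n\to\infty}\frac{\ell_{n+1}}{\ell_n}=\frac{3-\sqrt5}{2}=\Big(\frac{1+\sqrt5}{2}\Big)^{-2}.
\]
\end{theorem}

The condition on $g'$ holds in the setting of Theorem \ref{thm:critical}(c).

Finally, let $K^{(M)}=\min\{K,(M+1)\kappa\}$. This setup cost is nondecreasing and subadditive, and it has $M$ steps. For $M=2$ it is the cost of \citet{XYZ} with $Q=2$, $K_1=2\kappa$ and $K_2=3\kappa$.

\begin{theorem}\label{thm:steps}
Let $n_0=\lceil\bar S-y\rceil$. For all sufficiently large $M$ and all $x\ge y-M+n_0$, the problems with setup costs $K^{(M)}$ and $K$ have the same optimal cost and the same optimal policies. If $N=\infty$, there is therefore an open interval of initial levels from which every optimal policy for $K^{(M)}$ places at least $\lfloor(M-n_0)/3\rfloor-1$ orders, at distinct times, that leave the inventory below $s$.
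\end{theorem}

\section{Lower bound theorem}\label{sec:lb}

We use the standard lower bound method; see \citet{HST}. To describe every optimal policy, we keep the remainder terms. Let $R_+(x)=\E_x\int_0^\infty e^{-\beta t}g(X(t)^+)\,dt$ and $x^-=\max\{-x,0\}$. For a function $f$, define the \emph{slack} of an order by
\[
\delta_f(x,\xi)=K(\xi)+k\xi+f(x+\xi)-f(x).
\]
The next proposition holds equally with $K^{(M)}$ in place of $K$.

\begin{proposition}\label{prop:lb}
Let $f$ be regular on $\R$, with $\cL f+g\ge0$, $\delta_f\ge0$, and
\begin{equation}\label{eq:growth}
|f(x)|\le C(1+x^-)+R_+(x)
\end{equation}
for a constant $C$. Then every admissible policy of finite cost satisfies
\begin{equation}\label{eq:identity}
\DC(x,\phi)=f(x)+\E_x\Big[\int_0^\infty e^{-\beta t}(\cL f+g)(Z(t))\,dt+\sum_i e^{-\beta\tau_i}\delta_f(Z(\tau_i-),\xi_i)\Big].
\end{equation}
\end{proposition}

\begin{proof}
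Let $T_m=m\wedge\inf\{t:|Z(t)|>m\}$, so that $T_m\uparrow\infty$. It\^o's formula applies to $e^{-\beta t}f(Z(t))$ because $f'$ is locally Lipschitz, and the stochastic integral up to $T_m$ has mean zero. This gives \eqref{eq:identity} with costs and remainders counted on $[0,T_m]$, and with $\E_x[e^{-\beta T_m}f(Z(T_m))]$ added on the left. By monotone convergence it suffices to show that this extra term tends to zero.

Since $Z\ge X$, we have $e^{-\beta T_m}(1+Z(T_m)^-)\le e^{-\beta T_m}(1+|X(T_m)|)$. The right side tends to zero and is dominated by the integrable variable $\sup_te^{-\beta t}(1+|X(t)|)$. Next, $Z(t)\ge Z(T_m)+X(t)-X(T_m)$ for $t\ge T_m$. The function $z\mapsto g(z^+)$ is nondecreasing and is at most $g$. The strong Markov property therefore gives
\[
\E_x\big[e^{-\beta T_m}R_+(Z(T_m))\big]\le\E_x\int_{T_m}^\infty e^{-\beta t}g(Z(t))\,dt\longrightarrow0.
\]
Now use \eqref{eq:growth}.
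\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{The relative position of the bands}

All the proofs depend on the differences $E_n=f_n-f_{n-1}$.

\begin{lemma}\label{lem:E}
Let $n\ge2$.
\begin{itemize}
\item[(a)] $\{E_n>0\}\subset I_{n-1}$, and $\cL E_n<0$ on $I_n$.
\item[(b)] $E_n$ is positive somewhere if and only if $I_n\ne\emptyset$ and $b_n\in I_{n-1}$. In that case $E_n(b_n)>0$.
\item[(c)] If $n\le N-2$, then $E_n(a_n)<0<E_n(b_n)$. If also $n\ge4$, then
\[
a_n\in I_{n-2},\quad b_n\in I_{n-1}\cap I_{n-3},\quad f_{n-3}(a_n)>f_n(a_n),\quad f_{n-2}(b_n)>f_n(b_n).
\]
\item[(d)] $I_n\ne\emptyset$ if and only if $n\le N+1$. If $N<\infty$, then $E_{N+1}$ is nonnegative and not identically zero.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $n\ge3$ we have $f_n\le f_{n-3}$ and $f_n\le f_{n-2}\le f_{n-4}$. Outside $I_{n-1}$, the minimum of $f_{n-3}$ and $f_{n-4}$ is $f_{n-1}$, so $E_n\le0$ there. For $n=2$, we have $f_2\le f_{-1}=f_1$ outside $I_1$. On $I_n$, $\cL E_n\le H_{n-1}-H_n<0$.

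(b) If $b_n\in I_{n-1}$, then $f_{n-1}(b_n)<f_{n-3}(b_n)=f_n(b_n)$.

Suppose instead that $I_n\ne\emptyset$ and $b_n\notin I_{n-1}$. By (a), $f_{n-1}(b_n)\ge f_n(b_n)=f_{n-3}(b_n)$. So both $f_{n-1}$ and $f_n$ touch $f_{n-3}$ from below at the interior point $b_n$. Hence $E_n$ has a double zero there, and $E_n<0$ on $I_n$ by (C2).

For $n=2$, this case means $b_2\le u_0$. Then $E_2=0$ on $[0,b_2]$ and $E_2<0$ just to the right, so $E_2\le0$ everywhere by Lemma \ref{lem:cell}(d). Recall that $I_2$ is never empty.

For $n\ge3$, in this case and also when $I_n=\emptyset$, the set $\{E_n>0\}$ lies in $I_{n-1}\setminus I_n$. On that set $\cL E_n=\cL f_n+H_{n-1}>0$ by Lemma \ref{lem:cell}(c). Since $E_n$ vanishes at both ends of any component of $\{E_n>0\}$, (C1) shows that there is no component.

(c) Both $E_n$ and $E_{n+1}$ are positive somewhere. So $b_n\in I_{n-1}$ and $E_n(b_n)>0$. By (a), some $u\in I_n$ satisfies $f_n(u)<f_{n+1}(u)\le f_{n-1}(u)$. Thus $E_n(u)<0$, and (C3) gives $E_n(a_n)<0$.

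Let $n\ge4$. Since $f_n(a_n)=f_{n-2}(a_n)$, we have $E_{n-1}(a_n)=-E_n(a_n)>0$. So $a_n\in I_{n-2}$ by (a). On $I_n$, both $\cL(f_{n-2}-f_n)$ and $\cL(f_{n-3}-f_n)$ are positive. These two differences have double zeros at $a_n$ and $b_n$ respectively, so (C2) gives the two strict inequalities. The second says that $E_{n-2}(b_n)>0$. Hence $b_n\in I_{n-3}$.

(d) We know that $I_2$ and $I_3$ are nonempty. Let $4\le n\le N$. By (c), $E_{n-2}$ changes sign in $I_{n-2}$, and by (C2) it does so at a simple zero. Then $\min\{f_{n-2},f_{n-3}\}$ has a kink. Since $f_n$ is $C^1$, the set $I_n$ is nonempty.

Now let $N<\infty$. We have $f_N\le f_{N-1}$, $f_N\le f_{N-2}$, and $\cL f_N+H_n\ge0$ for $n\ge N$. Induction in \eqref{eq:rec} gives $f_n\ge f_N$ for all $n\ge N$. In particular $E_{N+1}\ge0$. By \eqref{eq:U}, $f_n=f_N$ for $n\ge N+2$. For such $n$, one of $f_{n-2},f_{n-3}$ also equals $f_N$, so $I_n=\emptyset$.

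Finally, $\cL f_{N+1}+H_N$ is negative on $I_{N+1}$ and positive outside it, whereas $\cL f_N+H_N=0$ on the nonempty interval $I_N$. So $E_{N+1}\not\equiv0$, and $I_{N+1}\ne\emptyset$ by (b).
\end{proof}

\subsection{The optimality of $\phi^*$ and the cascade}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The count of the bands is Lemma \ref{lem:E}(d). We check the hypotheses of Proposition \ref{prop:lb} for $V$.

The pieces of $U$ are joined at double zeros, so $U$, $W$ and $V$ are regular. By Lemmas \ref{lem:F}(d) and \ref{lem:cell}(c), $\cL V+g=\cL W+H\ge0$, with equality on $\cC$. By \eqref{eq:U}, the nonnegative function $W$ is bounded on $(-\infty,s]$. On $[s,\infty)$ we have $V=v$, and $v-R_+$ is bounded there. This gives \eqref{eq:growth}.

Let $\xi>0$ and $j=\max\{2,\lceil\xi\rceil\}$. Then
\[
\delta_V(x,\xi)=\kappa(j-\xi)+W(x+\xi)-W(x).
\]
For $x\ge\bar S$ this is positive, because $W$ is strictly increasing there. For $x<\bar S$,
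\begin{equation}\label{eq:slack}
\delta_V(x,\xi)=(W-U)(x+\xi)+\int_{x+\xi}^{x+j}\big(\kappa-U'(z)\big)\,dz+\big[U(x+j)-U(x)\big].
\end{equation}
All three terms are nonnegative, and the last is positive for $x\in\cC$. Hence $\DC(x,\phi)\ge V(x)$ for every admissible $\phi$.

Now let $x\notin\cC$. By \eqref{eq:U} and the maximality of $j(x)$, we have $x+j(x)\in\cC$. So $S^*(x)\in\cC$. The order $\xi=S^*(x)-x$ has $K(\xi)\le\kappa j(x)$, and therefore
\[
\delta_V(x,\xi)\le\kappa(j(x)-\xi)+W(S^*(x))-W(x)=U(x+j(x))-U(x)=0.
\]
Each order of $\phi^*$ has size at least $\min\{2,\bar S-s\}$. The total ordered by time $t$ is at most $(\bar S-\min_{r\le t}X(r))^+$. So $\phi^*$ is admissible and has finite cost. Both remainders in \eqref{eq:identity} vanish for it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cascade}]
By \eqref{eq:identity}, an optimal policy uses only orders of zero slack and spends no time where $\cL V+g>0$. So it does not order inside $\cB_n$. Just outside the band, $\cL V+g>0$ by Lemma \ref{lem:cell}(c) and \eqref{eq:H}. A Brownian path started at an end of the band spends positive time outside it in every initial time interval. So an order is placed at the moment an end is reached.

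We identify this order from \eqref{eq:slack}, using \eqref{eq:U} and Lemma \ref{lem:E}(c). At $x=x_n+a_n$ we have $U(x)=U(x+2)<U(x+3)$. Since $x+2\in\cB_{n-2}$, also $U(x+j)>U(x)$ for $j\ge4$. Zero slack thus forces $j=2$.

At $x=x_n+b_n$ we have $U(x)=U(x+3)<U(x+2)\le U(x+4)$. Since $x+3\in\cB_{n-3}$, also $U(x+j)>U(x)$ for $j\ge5$. This forces $j=3$.

In both cases $U'(x+j)<\kappa$ by Lemma \ref{lem:cell}(a), so the integral in \eqref{eq:slack} vanishes only if $\xi=j$. The argument can be repeated as long as the band index is at least five, which gives the last assertion.
\end{proof}

\subsection{Parity and the existence of an infinite cascade}

\begin{proof}[Proof of Theorem \ref{thm:critical}(a)]
We first check continuity in $\kappa$. Since $V$ is the optimal cost and all costs are nonnegative, $V_\kappa\le V_{\kappa'}\le(\kappa'/\kappa)V_\kappa$ for $\kappa<\kappa'$. So $V$ is continuous in $\kappa$, locally uniformly in $x$. Hence $A=R(0)-V(0)$ is continuous. The point $y$ is the unique zero of $v'+c$ at which $v''>0$, so it is continuous as well. For $n\ge0$,
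\[
f_n(u)=V(x_n+u)-V(y)+c(x_n+u-y),
\]
and thus $f_n$ is continuous in $\kappa$ for the supremum norm. The condition that $E_n$ is positive somewhere is therefore open. This proves lower semicontinuity.

Let $N=N(\kappa)<\infty$. For $\kappa'$ near $\kappa$ we have $N(\kappa')\ge N$. Also $N(\kappa')\ne N+1$, because $E_{N+1}$ is positive somewhere by Lemma \ref{lem:E}(d). It remains to show that $E_{N+2}\le0$ for all nearby charges.

Suppose this fails along a sequence $\kappa^i\to\kappa$, and mark the corresponding objects by a superscript $i$. By Lemma \ref{lem:E}(a), there are points $u^i\in I^i_{N+1}$ with
\[
f^i_{N+1}(u^i)<f^i_{N+2}(u^i)\le f^i_N(u^i).
\]
Pass to a subsequence with $u^i\to u$. Then $E_{N+1}(u)\le0$. The function $E_{N+1}$ is nonnegative and $C^1$, with double zeros at $0$ and $1$. So $u$ is a double zero of it.

By Lemma \ref{lem:E}(b), there is $u'\in I_{N+1}$ near $b_{N+1}$ with $E_{N+1}(u')>0$. For large $i$, the interval $I^i_{N+1}$ contains both $u'$ and $u^i$. So $\widehat E^i_{N+1}$ is concave between the images of these two points. In the limit, $\widehat E_{N+1}$ is concave between the images of $u'$ and $u$. A concave function with a double zero is nonpositive. This contradicts $E_{N+1}(u')>0$.
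\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(b)]
Let $q=v'+k$. By Lemma \ref{lem:XYZ}, $\int_s^S|q|=2\kappa$. The factorization $\cL=\frac12\sigma^2(\partial-\lambda_1)(\partial+\lambda_2)$ and polynomial growth at $+\infty$ give
\begin{equation}\label{eq:q}
q'(x)+\lambda_2q(x)=\Lambda(x):=\lambda_2k+\frac2{\sigma^2}\int_0^\infty e^{-\lambda_1t}g'(x+t)\,dt.
\end{equation}
The function $\Lambda$ does not depend on $\kappa$. It is nondecreasing, strictly increasing on $(-\infty,0]$, and positive on $[0,\infty)$. Also $\Lambda(-\infty)=-\lambda_2\bar\kappa<0$. So it has exactly one zero, and $|\Lambda|\ge c_0>0$ at distance at least $1/4$ from that zero.

If $S-s\ge1$, then $[s,S]$ contains an interval of length $1/4$ on which $\Lambda$ has constant sign and $|\Lambda|\ge c_0$. Let $\zeta$ be a translate, supported in this interval, of a fixed smooth nonnegative function with integral one. Multiplying \eqref{eq:q} by $\zeta$ and integrating by parts gives $c_0\le2\kappa\|\lambda_2\zeta-\zeta'\|_\infty$.

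Hence $S-s<1$ for small $\kappa$. Then $y-1<s$, so $f_1=f_{-1}\ge f_2$ and $N=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(c)]
Let $p=-g'(-\infty)$ and $\eta=p-\beta c=\beta(\bar\kappa-\kappa)$. We let $\eta\downarrow0$.

\emph{Step 1: reduction to an affine cost.} Since $A>0$, we have $R'(y)<v'(y)=-c$, that is, $R'(y)+p/\beta<\eta/\beta$. The function $R'+p/\beta$ is strictly positive, nondecreasing and independent of $\kappa$. Hence $y\to-\infty$. For small $\eta$ we thus have $H'=-\eta$ on $(-\infty,y+2]$, and there
\[
w'(x)=\frac\eta\beta\big(C_1e^{\lambda_1(x-y)}+C_2e^{-\lambda_2(x-y)}-1\big).
\]
The equation $w'(y)=0$ gives $C_1+C_2=1$, and $w''(x^*)=0$ shows that $C_1$ and $C_2$ have the same sign. So $w'(y+2)\le\eta e^{2\lambda_1}/\beta<\kappa$ for small $\eta$. It follows that $\bar S>y+2>S$. Lemma \ref{lem:XYZ}(c) then gives $S=s+2$.

\emph{Step 2: explicit formulas.} Sums below run over $\lambda\in\{\lambda_1,-\lambda_2\}$. Put
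\[
\gamma_{\lambda_1}=\frac{\nu}{1+\nu},\qquad\gamma_{-\lambda_2}=\frac1{1+\nu},\qquad
\chi(t)=\frac\eta\beta\Big(\sum_\lambda\gamma_\lambda e^{\lambda t}-1\Big).
\]
Then $\cL\chi=\eta$, and $\chi$ has a double zero at $0$. The function $w(x+2)-w(x)$ has a double zero at $s$, so it equals $2\chi(x-s)$ for $x\le y$. Comparing coefficients gives
\[
w(s+t)=\text{const}+\frac\eta\beta\Big(-t+\sum_\lambda\gamma_\lambda\frac{e^{\lambda(t-1)}}{\sinh\lambda}\Big),\qquad s+t\le y+2.
\]
Since $\lambda/\sinh\lambda<1$, we get $w'(s+1)<0$. So $s+1<y$ and $u_0<1$. Hence $f_{-1}=w_{-1}$ and $f_0=w_0$ on $[0,1]$, and $f_1=w_1$ on $[u_0,1]$. This yields
\begin{align}
(f_{-1}-f_0)(u)&=\frac\eta\beta\Big(\sum_\lambda\gamma_\lambda\big(1+\tanh\tfrac\lambda2\big)e^{\lambda(u-u_0)}-1\Big),&&0\le u\le1,\label{eq:d0}\\
(f_0-f_1)(u)&=\frac\eta\beta\Big(\sum_\lambda\gamma_\lambda\big(1-\tanh\tfrac\lambda2\big)e^{\lambda(u-u_0)}-1\Big),&&u_0\le u\le1.\label{eq:d1}
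\end{align}

\emph{Step 3: there are three bands.} On $I_2=(b_2,a_2)$ we have $f_{-1}-f_2=3\chi(u-b_2)$ and $f_0-f_2=2\chi(u-a_2)$. Subtract and compare with \eqref{eq:d0}:
\[
3e^{-\lambda(b_2-u_0)}-2e^{-\lambda(a_2-u_0)}=1+\tanh\tfrac\lambda2,\qquad\lambda\in\{\lambda_1,-\lambda_2\}.
\]
The equation for $\lambda_1$ gives $e^{\lambda_1(b_2-u_0)}<3$. The equation for $-\lambda_2$ then gives $2e^{\lambda_2(a_2-u_0)}<3^{1+\nu}-1+\omega$. The right side exceeds $2$. So $\bar u=\max\{a_2,u_0\}$ satisfies, by \eqref{eq:cond},
\[
e^{\lambda_2(\bar u-u_0)}<\frac{3^{1+\nu}-1+\omega}{2}\le\frac{1+\omega}{1+\nu}.
\]
At $u=\bar u$, the term with $\lambda=-\lambda_2$ in \eqref{eq:d1} therefore exceeds one, and the other term is positive. Thus $f_0(\bar u)>f_1(\bar u)$. On $[b_3,1]$, however, $f_0=f_3\le f_1$. Hence $b_3>\bar u\ge a_2$, so $b_3\notin I_2$. Lemma \ref{lem:E}(b) gives $E_3\le0$, and Lemma \ref{lem:E}(d) then excludes $N=2$. So $N=3$.

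\emph{Step 4: all values occur.} By (a), the sets on which $N$ is even and on which $N$ is odd are open. By (b) and Step 3, they contain neighborhoods of the left and right ends of $(0,\bar\kappa)$ respectively. Since this interval is connected, $\{N=\infty\}$ is nonempty and compact. Let $\kappa_-$ and $\kappa_+$ be its least and greatest points.

On $(0,\kappa_-)$ the function $N$ is even and takes the value $2$. It is unbounded there, by lower semicontinuity at $\kappa_-$. If it omitted an even value $j\ge4$, then by (a) the sets $\{N<j\}$ and $\{N>j\}$ would split this interval into two nonempty open parts. So every even value occurs. The same argument on $(\kappa_+,\bar\kappa)$ gives every odd value from $3$ on.
\end{proof}

\subsection{The golden ratio}

\begin{proof}[Proof of Theorem \ref{thm:golden}]
\emph{Step 1: the widths tend to zero.} If $D$ is regular and has a double zero at $a$, then
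\begin{equation}\label{eq:green}
D(u)=\int_a^uG(u-t)\,\cL D(t)\,dt,\qquad G(t)=\frac2{\sigma^2}\,\frac{e^{\lambda_1t}-e^{-\lambda_2t}}{\lambda_1+\lambda_2}.
\end{equation}
The ratio $G(t)/t$ is positive and tends to $2/\sigma^2$ as $t\to0$. For $n\ge4$, on $I_n$,
\[
\cL(f_{n-2}-f_n)\ge H_n-H_{n-2}\ge-2H'(y_-)>0.
\]
So $\int_0^1(f_{n-2}-f_n)\ge c_1\ell_n^3$, with $c_1>0$ independent of $n$. The left sides telescope and have a finite sum. Hence $\ell_n\to0$.

\emph{Step 2: a relation among five endpoints.} Let $P_i$ be the solution of $\cL P_i+H_i=0$ on $[0,1]$ that equals $f_i$ on $I_i$. For $i\ge5$, Lemma \ref{lem:E}(c) shows that $P_{i-2}-P_i$ has a double zero at $a_i$ and that $P_{i-3}-P_i$ has one at $b_i$. We use the identity
\begin{equation}\label{eq:five}
(P_{n-3}-P_n)+(P_{n-2}-P_{n+1})=(P_{n-3}-P_{n-1})+(P_{n-2}-P_n)+(P_{n-1}-P_{n+1}).
\end{equation}
Its five terms have double zeros at $b_n,b_{n+1},a_{n-1},a_n,a_{n+1}$, in this order.

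Let $\varepsilon_n=|b_n-a_{n-1}|$. Since $b_n\in I_{n-1}$, we have $0<\varepsilon_n<\ell_{n-1}$. Measure position from $b_n$ in the direction of $a_n$. The orientations of the intervals alternate, so the five points have coordinates
\[
0,\qquad\ell_n-\varepsilon_{n+1},\qquad-\varepsilon_n,\qquad\ell_n,\qquad\ell_n-\varepsilon_{n+1}-\ell_{n+1}.
\]
Their convex hull $J_n$ has length between $d_n/3$ and $d_n$, where $d_n=\varepsilon_n+\ell_n+\ell_{n+1}\to0$.

Let $\eta_n=-H'(x_n)$. The hypothesis on $g'$ and the inequality $H'(-\infty)<0$ give $H'(x-1)/H'(x)\to1$. As $H'$ is monotone, $H_i-H_{i-j}=(j+o(1))\eta_n$ uniformly on $[0,1]$, for $|i-n|\le1$ and $j=2,3$. Apply \eqref{eq:green} to each term of \eqref{eq:five} and divide by $\eta_n/\sigma^2$. Uniformly for $u\in J_n$,
\[
3\sum_{i=n}^{n+1}(u-b_i)^2-2\sum_{i=n-1}^{n+1}(u-a_i)^2=o(d_n^2).
\]
The left side is affine in $u$. So its slope is $o(d_n)$, and its value at $b_n$ is $o(d_n^2)$. These two statements read
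\begin{gather}
2\ell_{n+1}-\varepsilon_{n+1}=\ell_n-2\varepsilon_n+o(d_n),\label{eq:m1}\\
3(\ell_n-\varepsilon_{n+1})^2=2\big[\varepsilon_n^2+\ell_n^2+(\ell_n-\varepsilon_{n+1}-\ell_{n+1})^2\big]+o(d_n^2).\notag
\end{gather}
Eliminating $\varepsilon_{n+1}$ gives
\begin{equation}\label{eq:m2}
3\ell_{n+1}^2=\ell_n^2-4\ell_n\varepsilon_n+\varepsilon_n^2+o(d_n^2).
\end{equation}

\emph{Step 3: the limiting map.} Since $\varepsilon_{n+1}<\ell_n$, \eqref{eq:m1} gives $\ell_{n+1}+\varepsilon_n\le\ell_n+o(d_n)$. So $d_n\le(2+o(1))\ell_n$, and both $r_n=\ell_{n+1}/\ell_n$ and $\theta_n=\varepsilon_n/\ell_n$ are at most $1+o(1)$.

Let $\Omega\subset[0,1]$ be the set of limit points of $(\theta_n)$. It is nonempty and compact. Given $\theta\in\Omega$, take a subsequence along which $(\theta_n,\theta_{n+1},r_n)\to(\theta,\theta',r)$. By \eqref{eq:m1} and \eqref{eq:m2},
\begin{equation}\label{eq:limit}
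3r^2=1-4\theta+\theta^2,\qquad r(2-\theta')=1-2\theta.
\end{equation}
The first equation gives $\theta\le2-\sqrt3$. The second then gives $r>0$. So $\theta<2-\sqrt3$, and $\theta'=\Phi(\theta)$, where
\[
\Phi(\theta)=2-\frac{\sqrt3\,(1-2\theta)}{\sqrt{1-4\theta+\theta^2}},\qquad
\Phi'(\theta)=-\frac{3\sqrt3\,\theta}{(1-4\theta+\theta^2)^{3/2}}.
\]
Thus $\Phi(\Omega)\subset\Omega$. The map $\Phi$ is decreasing, and
\[
\Phi(1/5)=2-\sqrt{9/2}<0,\qquad\Phi(1/10)=2-\sqrt{192/61}>1/5.
\]
Hence $\Omega\subset(1/10,1/5)$. On this interval $|\Phi'|^2\ge0.27/0.61^3>1$. An expanding map cannot send a compact set of positive diameter into itself. So $\Omega$ is a single point, the unique fixed point of $\Phi$.

Let $\rho=(3-\sqrt5)/2$, so that $\rho^2-3\rho+1=0$. Then $\rho^4-7\rho^2+1=0$ and $\rho^3-2\rho^2-2\rho+1=0$. These identities say that $(\theta,\theta',r)=(\rho^2,\rho^2,\rho)$ solves \eqref{eq:limit}. Therefore $\theta_n\to\rho^2$, and \eqref{eq:m2} gives $r_n\to\rho$.
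\end{proof}

\subsection{Setup costs with finitely many steps}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
Let $m=M-n_0\ge2$. Define $\underline W=W$ on $[y-m,\infty)$ and
\[
\underline W(y-m-t)=-\kappa\int_0^t\min\{r,1\}\,dr,\qquad t\ge0.
\]
Let $\underline V(x)=\underline W(x)+v(y)-c(x-y)$. Since $W$ has a double zero at $y-m$, the function $\underline V$ is regular. It also satisfies \eqref{eq:growth}. Below $y-m$,
\[
\cL\underline V+g=\cL\underline W+H\ge H(y-m)-\kappa(\sigma^2/2+\mu),
\]
which is positive for large $M$.

With setup cost $K$, the slack of $\underline V$ is nonnegative. For $x\ge y-m$ it equals $\delta_V$. For $x<y-m$, use $K(\xi)\ge\kappa\xi$ and $\underline W(x+\xi)\ge\underline W(x)$.

Now consider an order billed at $(M+1)\kappa$. Its slack is $(M+1)\kappa+D(x+\xi)-D(x)$, where $D(x)=\underline W(x)-\kappa x$. The function $D$ is nonincreasing up to $\bar S$ and nondecreasing afterwards. So
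\[
D(x)-D(x+\xi)\le D(-\infty)-D(\bar S)\le\kappa\big(m+\tfrac12-y\big)+\kappa\bar S\le\kappa\big(M+\tfrac12\big).
\]
Such an order therefore has slack at least $\kappa/2$.

Let $x\ge y-m$. By Proposition \ref{prop:lb}, every policy costs at least $\underline V(x)=V(x)$ under $K^{(M)}$. Since $K^{(M)}\le K$, every policy that is optimal for $K$ attains this bound. Conversely, a policy that attains it uses only orders of zero slack. On these $K^{(M)}=K$, so the policy is optimal for $K$. The last assertion is Theorem \ref{thm:cascade} with $n=m-1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The generalized policy of \citet{XYZ} departs from an $(s,S)$ policy in one order. Theorems \ref{thm:critical} and \ref{thm:steps} show that for $M$ steps the necessary departure can last $M/3-O(1)$ orders, even with a piecewise linear $g$ and a nondecreasing subadditive setup cost. This is consistent with their conjecture that state-dependent policies can dominate $(s,S)$ policies. It rules out a general optimality theorem for policies that reach the $(s,S)$ regime after a number of orders independent of $M$.

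Three limits of the result should be noted. The cascade is transient, since it ends when the inventory first exceeds $s$. Its bands shrink geometrically, and we do not claim that the deep ones save much cost. The critical charge is found by a connectedness argument, and we have not shown that it is unique. By lower semicontinuity, however, at least any prescribed number of bands is present on an open interval of charges.

It would be interesting to find the scaling ratios for other minimum charges. Another question is whether cascades survive when demand has jumps, since deep backlogs would then recur.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:F}}\label{app:F}

(a) Either $S=s+2$ or $S=\bar S$. In both cases Lemma \ref{lem:XYZ} gives
\begin{equation}\label{eq:fit}
\psi(s+2)=w(S)+\kappa(s+2-S)=w(s),\qquad\psi'(s+2)=w'(S)=w'(s).
\end{equation}
So $F$ is regular. The derivative $w'$ is negative on $(y_-,y)$, positive outside $[y_-,y]$, and at most $\kappa$ on $[s,\bar S]$. Together with $w(y)=0$, this gives the other assertions.

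(b) The equality holds by definition. For $s<x<S$ we have $F'(x)<w'(S)\le F'(x+2)$. For $x\ge S$ we have $F'(x)\le F'(x+2)$, because $\psi'$ is nondecreasing there. Integrate from $s$.

(c) The equation $\cL w+H=0$ gives
\[
H(y_-)=\beta w(y_-)-\tfrac12\sigma^2w''(y_-)>0>-\tfrac12\sigma^2w''(y)=H(y).
\]
The assertions follow from the convexity of $H$.

(d) For $x+j<\bar S$, we have $\Delta_j(x)=H(x)-H(x+j)$, which is nonincreasing by convexity. At $x+j=\bar S$, it jumps down by $\frac12\sigma^2w''(\bar S)$. Beyond that point it equals $H(x)-\mu\kappa-\beta\psi(x+j)$, which decreases for $x\le y_-$. Finally, \eqref{eq:fit} gives
\[
\Delta_2(s-)=\tfrac12\sigma^2\big[\psi''((s+2)-)-w''(s)\big]>0.
\]
By monotonicity, $\Delta_2>0$ on $(-\infty,s)$. \qed

\subsection{Proof of Lemma \ref{lem:cell}}\label{app:cell}

\emph{The initial pairs.} The functions $f_{-1}$ and $f_1$ have double zeros at $0$, and $f_0$ has one at $1$. We show that each of $f_{-1}-f_0$ and $f_1-f_0$ has exactly one zero, which is interior and simple. Both differences are negative at $0$ and positive at $1$.

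The first is $D(x)=F(x+1)-F(x)$, $x\in[y-1,y]$. For $x\le s$ it equals $\psi(x+1)-\psi(x+2)<0$. On $[\max\{s,y-1\},y]$ we have $D'(x)=\psi'(x+1)-w'(x)$. This is strictly increasing to the left of $x^*$ and positive from $x^*$ on. The claim follows.

The second is $D(x)=F(x-1)-F(x)$, $x\in[y-1,y]$. By Lemma \ref{lem:F}(a), it is negative if $x\le y_-$ and positive if $x-1\ge y_-$. At the remaining interior points $D'>0$. The claim follows again.

So both initial pairs cross at most once, and both of their minima have a kink. Once $f_2$ and $f_3$ are known to be $C^1$, it follows that $I_2$ and $I_3$ are nonempty.

\emph{Induction step for (a)--(c).} Let $\{o,e\}=\{n-2,n-3\}$, and take $z$ as in \eqref{eq:cross}. The zero function satisfies \eqref{eq:rec}, because $H_n>0$. So $0\le f_n\le\min\{f_o,f_e\}$. Since $f_o$ has a double zero at $0$ and $f_e$ has one at $1$, $f_n$ has double zeros at both ends.

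The convex envelope of a continuous function is affine on each component of the set where it is strictly smaller than that function. Thus $\cL f_n+H_n=0$ on $I_n$. At any other interior point, the envelope is touched from above by a $C^1$ function, so it is differentiable. A differentiable convex function is $C^1$, so $f_n\in C^1[0,1]$. No component of $I_n$ has $0$ or $1$ as an end, since (C2) and $\cL f_n=-H_n<0$ would make $f_n$ negative on it.

Suppose that a component $J$ of $I_n$ does not contain $z$. On its closure the obstacle equals a single function $f_j$, with $j\in\{o,e\}$. Then $D=f_j-f_n$ is positive on $J$ and has double zeros at both ends. If $j\ge0$, then $\cL D\ge H_n-H_j>0$, which contradicts (C1). If $j=-1$, then $n=2$, and $\cL D(u)=\Delta_3(x_2+u)$ is nonincreasing. Either it is nonnegative on $J$, contradicting (C1), or it is negative near the right end, contradicting (C2).

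Hence $I_n$ is empty or is one interval containing $z$. To its left $f_n=f_o$, and to its right $f_n=f_e$. If it is empty, the same holds to the left and right of $z$. This proves (b) and the regularity of $f_n$.

The inequality $\cL f_n+H_n\ge0$ is the convexity in \eqref{eq:rec}. For $n\ge3$, outside $I_n$ we have $\cL f_n\ge-\max\{H_{n-2},H_{n-3}\}>-H_{n-1}$ by \eqref{eq:H}. This proves (c).

Outside $I_n$, the bound $f_n'\le\kappa$ is inherited from $f_o$ and $f_e$. On $I_n$ we have $\cL(f_n')=-H_n'>0$, so $f_n'$ has no positive local maximum there. Hence $f_n'<\kappa$ on $I_n$, which completes (a).

\emph{Induction step for (d).} Let $n$ be even. For odd $n$, exchange left and right in what follows. Put $E=f_n-f_{n-1}$. We must show that once $E$ is negative, it is never positive further to the right. If $I_n$ is empty, read $a_n=b_n=z$.

On $[0,b_n]$ we have $E=f_{n-3}-f_{n-1}\ge0$. On $[a_n,1]$ we have $E=f_{n-2}-f_{n-1}$, which has the required property by induction. On $I_n$ we have $\cL E\le H_{n-1}-H_n<0$. If $E(u)<0$ for some $u\in I_n$, then (C3) gives $E<0$ on $[u,a_n]$. The induction hypothesis then gives $E\le0$ on $[a_n,1]$. \qed

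\end{document}
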